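\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumptions}

\begin{document}

\title{How far monotonicity can replace continuity in Chentsov's theorem for exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dowty characterised the Fisher information metric on a single exponential family by its behaviour under IID extensions and canonical sufficient statistics, together with a continuity condition at the normal distribution. We ask whether continuity can be replaced by monotonicity, meaning that no Markov kernel carries a tangent vector of one IID extension to a longer tangent vector of another. For families on finite data spaces we give a complete answer: the characterisation survives if and only if there are at least two parameters. It becomes false if ``finite'' is weakened to ``compact'', if Finsler metrics are allowed, or if monotonicity is only imposed up to a fixed sample size. It also fails for the univariate normal family, where the monotone metrics that scale with the sample size are exactly the positive multiples of $(d\mu^2+\kappa\, d\sigma^2)/\sigma^2$ with $2\le\kappa\le4$. The Fisher information metric is the case $\kappa=2$. We likewise find all such metrics on the Bernoulli family and on normal linear models with unknown variance.
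\end{abstract}

\section{Introduction}
\label{S:intro}

The usual reason for preferring the Fisher information metric to other metrics on a statistical model is Chentsov's theorem \cite{Chentsov}. That theorem concerns metrics defined on all finite probability simplices at once. Its extensions by Ay et al.\ \cite{AJLS}, Bauer et al.\ \cite{BBM} and L\^e \cite{Le} also concern metrics on very large spaces of distributions. None of them limits the metrics that one particular model might carry.

Dowty \cite{Dowty} gave a version for a single regular exponential family $\cM$. He assumes that the metric is multiplied by $n$ on passing to $n$ independent and identically distributed (IID) observations, that it is invariant under canonical sufficient statistics, and that it has a continuity property at the normal distribution. The central limit theorem then identifies the metric. The last assumption is of a different kind from the others, since it refers to a limit which need not belong to $\cM$ or to any family derived from it.

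Related characterisations need either a similar continuity condition or a large domain. Matsumoto \cite{Matsumoto} obtained the Fisher information from monotonicity under Markov kernels, IID scaling and a one-sided asymptotic continuity condition. Virta \cite{Virta} characterises the covariance matrix using continuity at normal laws, and shows by an example that this continuity cannot simply be deleted. Whitmeyer \cite{Whitmeyer}, building on \cite{PST}, characterises the variance with no continuity assumption, from monotonicity in the convex order and additivity. However, his functional is defined on all centred laws with a finite $p$th moment, for some $p\ge2$, and is additive over all independent sums. His proof adds background noise which is not available inside a given exponential family.

In this paper we keep Dowty's single family, delete his continuity condition, and strengthen his invariance to the data-processing inequality between samples from $\cM$. We call the resulting metrics \emph{admissible} (see Section \ref{S:assumptions}). Theorem \ref{T:main} says that if the data space is finite and the order $d$ is at least $2$, then every admissible metric is a multiple of the Fisher information metric. No regularity in the base-point is needed. This covers log-linear models, Ising models and fixed-design logistic regressions with two or more identifiable parameters.

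The following examples show how far this result can be improved.
\begin{itemize}
\item \emph{The order cannot be $1$.} Every one-parameter family with a bounded canonical statistic has a smooth admissible metric that is not a multiple of the Fisher information metric (Theorem \ref{T:one}). For the Bernoulli family we find all admissible metrics (Theorem \ref{T:bern}).
\item \emph{Compactness cannot replace finiteness.} In every dimension, the von Mises--Fisher family has a second, real-analytic admissible metric (Theorem \ref{T:vmf}).
\item \emph{The normal family is a counterexample.} Up to scale, its admissible metrics are exactly $(d\mu^2+\kappa\, d\sigma^2)/\sigma^2$ with $2\le\kappa\le4$. The same interval appears for normal linear models with unknown variance (Theorem \ref{T:normal}).
\item \emph{The metric must be Riemannian.} Every finite family has a Finsler counterexample (Remark \ref{R:finsler}).
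\item \emph{Arbitrarily large samples are needed.} There is a two-parameter family on $17$ points for which no finite set of sample sizes suffices (Theorem \ref{T:samples}).
\end{itemize}

Sections \ref{S:expfam} and \ref{S:assumptions} give the notation and assumptions. Section \ref{S:cgf} restates admissibility in terms of cumulant generating functions, and Section \ref{S:main} proves the uniqueness theorem. The examples are in Sections \ref{S:examples} and \ref{S:samples}. Section \ref{S:discussion} explains the arguments informally and says what remains open.

\section{Exponential families and their derived families}
\label{S:expfam}

Throughout, $\cM=\{P_\theta\mid\theta\in\Theta\}$ is a regular exponential family of order $d$ on a Borel subset $\cX$ of a Euclidean space \cite{BN}. Thus
\[
P_\theta=e^{\theta\cdot T-\psi(\theta)}\nu,\qquad \psi(\theta)=\log\int e^{\theta\cdot T}d\nu ,
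\]
the set $\Theta=\{\psi<\infty\}\subseteq\R^d$ is open and non-empty, and the law of $T$ is not carried by a hyperplane. We call $\cM$ \emph{bounded} if $T$ is bounded, and \emph{finite} if $T$ takes finitely many values. In both cases $\Theta=\R^d$.

A tangent vector is a pair $u=(\theta,a)\in\Theta\times\R^d$, and $bu=(\theta,ba)$ for $b\in\R$. Its score is $\xi_u=a\cdot(T-\nabla\psi(\theta))$. Under $P_\theta$ the score has mean zero and cumulant generating function
\begin{equation}
\label{E:K}
K_u(t)=\psi(\theta+ta)-\psi(\theta)-t\,a\cdot\nabla\psi(\theta)\in[0,\infty].
\end{equation}

By a \emph{metric} we mean a function $g$ on tangent vectors such that each $g(\theta,\cdot)$ is a positive-definite quadratic form. So $g(u)$ is a squared length. We assume nothing about the dependence on $\theta$ unless we say that $g$ is smooth. The Fisher information metric is
\[
g^F(u)=\operatorname{Var}_\theta(\xi_u)=K_u''(0).
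\]
More generally, $K_u''(t)=g^F(\theta+ta,a)$. If $\cM$ is bounded and $a\neq0$, this function of $t$ is positive and analytic. It tends to $0$ as $t\to\pm\infty$, because the law of $a\cdot T$ concentrates at an end of its support. In particular it attains its maximum, and the third cumulant $K_u'''(t)$ is non-zero for some $t$.

As in \cite{Dowty}, the derived families are the IID extensions $\cM^n=\{P_\theta^n\}$ and their images $\cN_n$ under the sample mean $T_n$ of $T$. The vector $u$ determines the tangent vector
\[
u^n=(P_\theta^n,\;S_{u,n}P_\theta^n),\qquad S_{u,n}(x_1,\dots,x_n)=\xi_u(x_1)+\dots+\xi_u(x_n),
\]
of $\cM^n$, which consists of a probability measure and a signed measure. Pushing both forward by $T_n$ gives a tangent vector $u_n$ of $\cN_n$.

\section{Invariance and monotonicity conditions}
\label{S:assumptions}

Write $u^n\succeq v^m$ if some Markov kernel from $\cX^n$ to $\cX^m$ maps the two measures in $u^n$ to the corresponding measures in $v^m$. This is the exact form of the tangent simulation used in \cite{Matsumoto}.

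\begin{assumption}
The metrics $g$, $g^n$ and $g_n$ on $\cM$, $\cM^n$ and $\cN_n$ satisfy the following for all $u,v$ and all $n,m\ge1$.
\begin{enumerate}
\item[A1] Scaling under IID extensions: $g^n(u^n)=n\,g(u)$.
\item[A2] Invariance under canonical sufficient statistics: $g_n(u_n)=g^n(u^n)$.
\item[M] Monotonicity: if $u^n\succeq v^m$ then $g^n(u^n)\ge g^m(v^m)$.
\end{enumerate}
\end{assumption}

Assumptions (A1) and (A2) are Dowty's, and they determine $g^n$ and $g_n$ from $g$. So the three assumptions reduce to
\begin{equation}
\label{E:adm}
u^n\succeq v^m\quad\text{implies}\quad n\,g(u)\ge m\,g(v).
\end{equation}
We call $g$ \emph{admissible} if (\ref{E:adm}) holds.

\begin{remark}
Dowty's third assumption has two parts. The first is that the norms on all the $\cN_n$ come from one affine-invariant function of pairs of measures. The second is the continuity of this function at the normal law. Admissibility implies the first part. Indeed, $u^n$ and $u_n$ are images of each other under Markov kernels, by sufficiency. So if an invertible affine map carries $u_n$ to $v_m$, then (\ref{E:adm}) applies in both directions and $g_n(u_n)=g_m(v_m)$. Hence a smooth admissible metric satisfies all the hypotheses of \cite[Thm.~1]{Dowty} except possibly the continuity condition.
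\end{remark}

\begin{remark}
The kernel in (M) may depend on $u$ and $v$, and need not map all of $\cM^n$ into $\cM^m$. In particular, the metrics constructed in Section \ref{S:examples} are also contracted by every kernel that does induce a smooth map from $\cM^n$ to $\cM^m$.
\end{remark}

\section{Comparing tangent vectors}
\label{S:cgf}

Consider the following condition on $g$, for all $u,v$ and all real $r>0$:
\begin{equation}
\label{E:C}
rK_v(t)\le K_u(t)\text{ for all }t\in\R\quad\text{implies}\quad r\,g(v)\le g(u).
\end{equation}
It holds for $g^F$, as one sees by letting $t\to0$.

\begin{lemma}
\label{L:criterion}
Condition (\ref{E:C}) implies (\ref{E:adm}). Conversely, every admissible metric satisfies (\ref{E:C}), provided that for each $u$ there is a constant $B$ with
\begin{equation}
\label{E:Q}
K_u''\le B\,\bigl(1+(K_u')^2\bigr)\quad\text{wherever $K_u$ is finite.}
\end{equation}
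\end{lemma}

\begin{proof}
Let $x$ and $y$ be the input and output of a kernel, with $x$ drawn from the base-point of $u^n$. The kernel maps $u^n$ to $v^m$ exactly when $y$ is distributed as the base-point of $v^m$ and
\begin{equation}
\label{E:mart}
\E[S_{u,n}(x)\mid y]=S_{v,m}(y).
\end{equation}
Jensen's inequality then gives $mK_v\le nK_u$, which proves the first statement. The converse is proved in Appendix \ref{S:appendix}.
\end{proof}

The converse is a variant of known results that describe large-sample stochastic orders by generating functions \cite{AN,MPST,Fritz}. Bounded families satisfy (\ref{E:Q}), since $K_u''$ is then bounded. For these families, (\ref{E:C}) extends to limits of tangent vectors even though $g$ is not assumed to be continuous.

\begin{lemma}
\label{L:limit}
Let $g$ be admissible on a bounded family. Let $\Lambda$ be a $C^2$ function on $\R$ with $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''>0$. Suppose that tangent vectors $u_s$ and numbers $r_s>0$ satisfy
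\[
r_sK_{u_s}''\to\Lambda''\text{ locally uniformly},\qquad r_s\,g(u_s)\to\gamma
\]
along a sequence $s\to\infty$. If $R,b>0$ and $K_v(t)\le R\Lambda(bt)$ for all $t$, then $g(v)\le Rb^2\gamma$.
\end{lemma}

\begin{proof}
Replacing $u_s$ by $bu_s$ and $r_s$ by $Rr_s$, we may take $R=b=1$. Fix $\eps\in(0,1)$. By convexity, $K_v(t)/|t|$ increases with $|t|$ on each half-line, and its two limits are finite because $\xi_v$ is bounded. Choose $t_0$ so that its values at $\pm t_0$ are at least $1-\eps$ times these limits.

For large $s$ we have $r_sK_{u_s}\ge(1-\eps)\Lambda\ge(1-\eps)K_v$ on $[-t_0,t_0]$. Since $K_{u_s}(t)/|t|$ also increases with $|t|$, it follows that $r_sK_{u_s}\ge(1-\eps)^2K_v$ on $\R$. Now apply (\ref{E:C}), and let $s\to\infty$ and then $\eps\to0$.
\end{proof}

On a bounded family, define
\begin{equation}
\label{E:k}
k_u(t)=\frac{2K_u(t)}{t^2}=2\int_0^1(1-y)K_u''(yt)\,dy,\qquad g^S(u)=\max_{t\in\R}k_u(t).
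\end{equation}
Here $k_u(0)=g^F(u)$, and the maximum exists because $k_u(t)\le2\|\xi_u\|_\infty/|t|$. The square root of $g^S(u)$ is the sub-Gaussian norm of the score \cite{BK}. Clearly $g^S$ satisfies (\ref{E:C}), though it need not be a quadratic form.

\begin{lemma}
\label{L:sandwich}
Let $g$ be admissible on a bounded family, and let $c$ be the infimum of $g/g^F$ over all non-zero tangent vectors. Then $c>0$ and $c\,g^F\le g\le c\,g^S$.
\end{lemma}

\begin{proof}
For non-zero $u$, apply Lemma \ref{L:limit} with $u_s=u/\sqrt s$, $r_s=s$ and $\Lambda(t)=g^F(u)t^2/2$. This gives $g(v)\le g^S(v)\,g(u)/g^F(u)$ for every $v$. Taking the infimum over $u$ gives $g\le c\,g^S$, and hence $c>0$.
\end{proof}

\section{The main theorem}
\label{S:main}

\begin{theorem}
\label{T:main}
Let $\cM$ be a finite exponential family of order $d\ge2$. Then every admissible metric on $\cM$ equals $c\,g^F$ for some constant $c>0$.
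\end{theorem}

\begin{proof}
By Lemma \ref{L:sandwich}, we can rescale $g$ so that $g^F\le g\le g^S$. Then $h=g-g^F$ is a positive-semidefinite form on each tangent space. Let $\cY\subset\R^d$ be the support of $T$, and let $\nu_x=\nu(T=x)>0$ for $x\in\cY$. Write $\pi(t)=e^t-1-t$ for the cumulant generating function of a centred Poisson variable.

\medskip
{\em Claim 1: If $R,b>0$ and $K_v(t)\le R\pi(bt)$ for all $t$, then $g(v)\le Rb^2$.}

Choose an edge $E$ of the convex hull of $\cY$. It is a proper face because $d\ge2$. So there is an affine function $\ell(x)=\omega\cdot x-\ell_0$ which vanishes on $E$ and has minimum $1$ on $\cY\setminus E$. Choose $w\in\R^d$ so that $w\cdot x$ is not constant on $E$. Among the laws on $\cY\cap E$ with weights proportional to $\nu_xe^{\tau w\cdot x}$, $\tau\in\R$, let $Q$ be one that maximises the variance of $w\cdot x$, and fix the corresponding $\tau$.

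Put $\theta_s=\tau w-s\omega$ and $\lambda_s=P_{\theta_s}(T\notin E)$. As $s\to\infty$, $e^s\lambda_s$ has a positive limit, and the law of $T$ under $P_{\theta_s}$ differs from $Q$ by $O(\lambda_s)$.

Let $a$ be either $w$ or $w+\omega$, and write $k_s=k_{(\theta_s,a)}$. Let $k_\infty$ be the function (\ref{E:k}) for the centred variable $a\cdot x$ under $Q$. It is the same for both choices of $a$, since $\omega\cdot x$ is constant on $E$. By the choice of $Q$, the second derivative in the integral (\ref{E:k}) is largest at $0$. It is also analytic and non-constant, so
\[
k_\infty(t)<k_\infty(0)\quad\text{for all }t\ne0 .
\]
Now $k_s\to k_\infty$ locally uniformly, and $k_s(t)=O(1/|t|)$ uniformly in $s$. Hence any maximisers $t_s$ of $k_s$ tend to $0$. On $[-1,1]$, the third derivative of the cumulant generating function is a smooth function of $t$ and of the law on $\cY$, up to the boundary of the simplex of such laws. So $k_s'-k_\infty'=O(\lambda_s)$ uniformly on $[-1,1]$. Therefore
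\[
0\le h(\theta_s,a)\le k_s(t_s)-k_s(0)\le k_\infty(t_s)-k_\infty(0)+O(\lambda_s|t_s|)\le o(\lambda_s).
\]
Since $h$ is a positive-semidefinite form,
\begin{equation}
\label{E:small}
h(\theta_s,\omega)\le2h(\theta_s,w)+2h(\theta_s,w+\omega)=o(\lambda_s).
\end{equation}

Finally, $K''_{(\theta_s,\omega)}(t)$ is the variance of $\ell(T)$ under $P_{\theta_{s-t}}$, so $\lambda_s^{-1}K''_{(\theta_s,\omega)}(t)\to e^t$ locally uniformly. With (\ref{E:small}), this gives $\lambda_s^{-1}g(\theta_s,\omega)\to1$. The claim follows from Lemma \ref{L:limit} with $\Lambda=\pi$.

\medskip
The rest of the proof takes place near a vertex, and we choose $\omega$, $w$, $\tau$ and $\theta_s$ afresh. Translate $T$ so that $0$ is a vertex of the convex hull of $\cY$. Then
\[
\Omega=\{\omega\in\R^d\mid\omega\cdot x>0\text{ for all }x\in\cY\setminus\{0\}\}
\]
is a non-empty, open, convex cone.

\medskip
{\em Claim 2: For some $\omega\in\Omega$, the minimum of $\omega\cdot x$ over $\cY\setminus\{0\}$ is attained at two or more points.}

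Otherwise the minimiser is a locally constant function of $\omega\in\Omega$, so it is a fixed point $x_*\ne0$. By continuity, $x_*$ is also a minimiser for every $\omega$ in the closure of $\Omega$. This closure contains the inner normal of each facet through $0$. Each such facet contains a non-zero point of $\cY$, because $d\ge2$, and so it contains $x_*$. But the intersection of these facets is $\{0\}$. This contradiction proves the claim.

\medskip
Fix such an $\omega$, scaled so that the minimum is $1$, and let $L=\{x\in\cY\mid\omega\cdot x=1\}$. Choose $w$ so that $w\cdot x$ is not constant on $L$. Then choose $\tau$ so that $w\cdot x$ has non-zero third central moment under the law on $L$ with weights proportional to $p_x=e^{\tau w\cdot x}\nu_x/\nu_0$. Let $z$ be the real root of $\sum_{x\in L}p_x(w\cdot x-z)^3=0$. By the choice of $\tau$, $z$ is not the mean of $w\cdot x$. So $a_*=w-z\omega$ satisfies
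\begin{equation}
\label{E:astar}
\sum_{x\in L}p_x(a_*\cdot x)^3=0,\qquad\sum_{x\in L}p_x\,(a_*\cdot x)\ne0 .
\end{equation}
Put $\theta_s=\tau w-s\omega$. For each $a\in\R^d$, as $s\to\infty$,
\begin{equation}
\label{E:cp}
e^sK''_{(\theta_s,a)}\to\Lambda_a''\text{ locally uniformly, where }\Lambda_a(t)=\sum_{x\in L}p_x\,\pi(t\,a\cdot x).
\end{equation}
In particular, $e^sg^F(\theta_s,a)\to q^F(a)=\sum_{x\in L}p_x(a\cdot x)^2$.

\medskip
{\em Claim 3: Along some sequence $s\to\infty$, the forms $e^sg(\theta_s,\cdot)$ converge to a quadratic form $q$ with $q(\omega)=q^F(\omega)$.}

Let $a\in\Omega$, $Y=a\cdot T$ and $b=\max Y$, so that $0\le Y\le b$. From $\log y\le y-1$ and the convexity of $\pi$,
\[
K_{(\theta_s,a)}(t)\le\E_{\theta_s}\pi(tY)\le b^{-1}\,\E_{\theta_s}[Y]\,\pi(bt).
\]
So $g(\theta_s,a)\le b\,\E_{\theta_s}Y=O(e^{-s})$ by Claim 1. Since $\Omega$ contains a basis, the positive forms $e^sg(\theta_s,\cdot)$ stay bounded, and some sequence of them has a limit $q\ge q^F$.

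Let $V(s)=g^F(\theta_s,\omega)$ for $s\in\R$, and let $p=q^F(\omega)>0$. Then $K''_{(\theta_s,\omega)}(t)=V(s-t)$. Since $V$ is bounded and $e^sV(s)\to p$ as $s\to\infty$, there is a constant $D$ with $e^sV(s)\le D$ for all $s$. Given $\eps>0$, choose $s_0$ so that $e^sV(s)\le(1+\eps)p$ for $s\ge s_0$. Integrating twice gives, for $s\ge s_0$,
\[
e^sK_{(\theta_s,\omega)}(t)\le
\begin{cases}(1+\eps)\,p\,\pi(t)&\text{if }t\le s-s_0,\\ D\,\pi(t)&\text{if }t>s-s_0.\end{cases}
\]
The first bound is at most $p\,\pi((1+\eps)t)$ by convexity. So is the second when $s$ is large, because $\pi((1+\eps)t)/\pi(t)\to\infty$ as $t\to\infty$. Claim 1 now gives $q(\omega)\le(1+\eps)^2p$, which proves Claim 3.

\medskip
{\em Claim 4: $g\le Cg^F$ on every tangent space, where $C=q(a_*)/q^F(a_*)$.}

Write $\Lambda=\Lambda_{a_*}$. The function $\Lambda''$ is convex, and its derivative vanishes at $0$ by (\ref{E:astar}). Hence $\Lambda(t)\ge q^F(a_*)t^2/2$ for all $t$. Also $a_*\cdot x$ takes both signs on $L$, so $\Lambda(t)/t^2\to\infty$ as $t\to\pm\infty$.

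Fix a non-zero $v$ and $\eps>0$, and choose $\delta>0$ so that $k_v\le(1+\eps)g^F(v)$ on $[-\delta,\delta]$. For $b>0$, define $R$ by $Rb^2=(1+\eps)g^F(v)/q^F(a_*)$. Then $K_v(t)\le R\Lambda(bt)$ for $|t|\le\delta$. If $b$ is large, the same holds for $|t|>\delta$, since $K_v(t)\le g^S(v)t^2/2$ while $\Lambda(bt)/(bt)^2$ is uniformly large there. By (\ref{E:cp}), Claim 3 and Lemma \ref{L:limit},
\[
g(v)\le Rb^2q(a_*)=(1+\eps)\,C\,g^F(v).
\]
This proves Claim 4.

\medskip
We now know that $q-q^F$ and $Cq^F-q$ are positive semidefinite, and that they vanish at $\omega$ and $a_*$, respectively. A vector on which a semidefinite form vanishes lies in its kernel. So the associated bilinear forms satisfy
\[
q^F(a_*,\omega)=q(a_*,\omega)=C\,q^F(a_*,\omega).
\]
But $q^F(a_*,\omega)=\sum_{x\in L}p_x(a_*\cdot x)\ne0$ by (\ref{E:astar}). Hence $C=1$, and $g=g^F$ by Claim 4.
\end{proof}

\begin{remark}
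\label{R:finsler}
For Finsler metrics, the theorem is false on every finite family. The squared norm $g^S$ satisfies (\ref{E:C}), and hence (\ref{E:adm}). It equals $g^F$ at any $u$ for which $K_u''$ is largest at $0$, and it exceeds $g^F$ whenever $K_u'''(0)\ne0$. Both cases occur along every line in $\Theta$, so $g^S$ is not a multiple of $g^F$.
\end{remark}

\section{Other admissible metrics}
\label{S:examples}

\subsection{Normal models}

\begin{theorem}
\label{T:normal}
Let $W$ be a non-zero linear subspace of $\R^k$, and let $\cM$ consist of the laws $N(\mu,\sigma^2I_k)$ with $\mu\in W$ and $\sigma>0$. Then the admissible metrics on $\cM$ are exactly
\[
c\,\frac{|d\mu|^2+\kappa\,k\,d\sigma^2}{\sigma^2},\qquad c>0,\quad 2\le\kappa\le4 .
\]
The Fisher information metric has $c=1$ and $\kappa=2$.
\end{theorem}

\begin{proof}
In this proof we describe a tangent vector by $[b,a]$, where $b=d\mu/\sigma\in W$ and $a=2\,d\sigma/\sigma$. Its score is $b\cdot Z+a(|Z|^2-k)/2$, with $Z$ standard normal in $\R^k$. So
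\begin{equation}
\label{E:Knormal}
K_{[b,a]}(t)=\frac k2\,\varphi(at)+\frac{|b|^2t^2}{2(1-at)},\qquad\varphi(t)=-\log(1-t)-t,
\end{equation}
if $at<1$, and $K_{[b,a]}(t)=\infty$ otherwise. In particular $g^F=|b|^2+ka^2/2$. The ratio $K''/(K')^2$ stays bounded as $at\uparrow1$, and $K''$ is bounded away from this end-point. So (\ref{E:Q}) holds, and admissibility is equivalent to (\ref{E:C}).

\medskip
{\em Claim 1: The metric $g^*=|b|^2+ka^2$, which has $\kappa=4$, is admissible.}

Suppose $rK_v\le K_u$, where $u=[b,a]$ and $v=[b',a']\ne0$. Changing both signs if necessary, assume $a\ge0$. Since $K_v$ is finite wherever $K_u$ is, $0\le a'\le a$. If $a=0$, then both functions are quadratic and $r\,g^*(v)\le g^*(u)$. If $a>0$, then (\ref{E:Knormal}) gives
\[
\lim_{t\to-\infty}\frac{K_u(t)}{|t|}=\frac{g^*(u)}{2a}.
\]
So $K_v$ is not quadratic, which means $a'>0$. Comparing the two limits gives $r\,g^*(v)\le(a'/a)\,g^*(u)\le g^*(u)$, which proves the claim.

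Every metric listed in the theorem is a non-negative combination of $g^F$ and $g^*$, so it is admissible.

\medskip
Conversely, let $g$ be admissible. By (\ref{E:C}), $g(u)$ depends only on $K_u$, and hence only on $|b|$ and $a$. So $g=\alpha|b|^2+\beta ka^2/2$, with $\alpha,\beta>0$ independent of the base-point, and $\kappa=2\beta/\alpha$.

\medskip
{\em Claim 2: $\alpha\le\beta\le2\alpha$.}

Let $\chi(t)=t^2/(1-t)$. For $t<1$,
\begin{equation}
\label{E:phichi}
\tfrac98\,\chi(2t/3)\le\varphi(t)\le\chi(t).
\end{equation}
The right-hand inequality is $-\log(1-t)\le t/(1-t)$. For the left-hand one, both sides and their first derivatives vanish at $0$. Their second derivatives are $(1-2t/3)^{-3}$ and $(1-t)^{-2}$, and $(1-t)^2\le(1-2t/3)^3$ by the inequality of arithmetic and geometric means.

From (\ref{E:Knormal}) and (\ref{E:phichi}), $K_{[b,1]}\ge(1+|b|^2/k)K_{[0,1]}$. So (\ref{E:C}) gives $\alpha|b|^2+\beta k/2\ge\beta(k+|b|^2)/2$, that is, $\beta\le2\alpha$. Similarly, for $t<1$,
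\[
K_{[b,2/3]}(t)\le\Bigl(\frac k2+\frac98|b|^2\Bigr)\chi(2t/3)\le\Bigl(\frac{4k}9+|b|^2\Bigr)\frac2k\,K_{[0,1]}(t),
\]
and the last expression is infinite for $t\ge1$. So $\alpha|b|^2\le(4k/9+|b|^2)\beta$. Letting $|b|\to\infty$ gives $\alpha\le\beta$.
\end{proof}

\subsection{Von Mises--Fisher families}

\begin{theorem}
\label{T:vmf}
Let $d\ge1$, let $\nu$ be the uniform law on the unit sphere in $\R^d$, and let $T(x)=x$. Then
\[
g^S(\theta,a)=\frac{I_{d/2}(|\theta|)}{|\theta|\,I_{d/2-1}(|\theta|)}\,|a|^2,
\]
where $I$ denotes the modified Bessel function and the value at $\theta=0$ is $|a|^2/d$. This is a real-analytic admissible metric which is not a multiple of $g^F$. Among admissible metrics that agree with $g^F$ at $\theta=0$, the smallest is $g^F$ and the largest is $g^S$.
\end{theorem}

\begin{proof}
The partition function is a constant times $|\theta|^{1-d/2}I_{d/2-1}(|\theta|)$. By the product formula for Bessel functions \cite[\S15.41]{Watson},
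\[
\psi(\theta)=f(|\theta|^2),\qquad f(y)=\sum_i\log(1+y/j_i^2),
\]
where the $j_i$ are the positive zeros of $J_{d/2-1}$. So $f'>0$ and $f''<0$ on $[0,\infty)$. Bounding $f$ by its tangent at $|\theta|^2$ in (\ref{E:K}) gives
\[
K_{(\theta,a)}(t)\le f'(|\theta|^2)\bigl(|\theta+ta|^2-|\theta|^2-2t\,\theta\cdot a\bigr)=f'(|\theta|^2)\,|a|^2t^2 .
\]
Also $g^F(\theta,a)=2f'(|\theta|^2)|a|^2+4f''(|\theta|^2)(\theta\cdot a)^2$. So for $a\neq0$ we have $k_{(\theta,a)}(t)\le2f'(|\theta|^2)|a|^2$, with equality at $t=-2\,\theta\cdot a/|a|^2$, including when this value is $0$. Thus $g^S(\theta,a)=2f'(|\theta|^2)|a|^2$, which is the stated formula.

This is a quadratic form satisfying (\ref{E:C}), so it is an admissible metric. It equals $g^F$ exactly when $\theta\cdot a=0$. In particular the two bounds in Lemma \ref{L:sandwich} coincide at $\theta=0$, which gives the last statement.
\end{proof}

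For $d=1$ this is the Bernoulli family on $\{-1,1\}$. In that case the sub-Gaussian bound is due to Kearns and Saul \cite{KS}, and the tangent-line argument in the variable $\theta^2$ is that of Jaakkola and Jordan \cite{JJ}.

\subsection{Families of order one}

On the Bernoulli family, $\psi(\theta)=\log\cosh\theta$, $g^F=a^2/\cosh^2\theta$ and $g^S=a^2\tanh(\theta)/\theta$.

\begin{theorem}
\label{T:bern}
A metric $g(\theta,a)=w(\theta)a^2$ on the Bernoulli family is admissible if and only if $w$ is even, $g/g^F$ is non-decreasing in $|\theta|$, and $g/g^S$ is non-increasing in $|\theta|$.
\end{theorem}

\begin{proof}
Suppose the three conditions hold and $rK_v\le K_u$. Then $r\,g^F(v)\le g^F(u)$ and $r\,g^S(v)\le g^S(u)$. The first inequality gives $r\,g(v)\le g(u)$ if the base-point of $v$ is no further from $0$ than that of $u$. The second gives it otherwise.

Conversely, let $g$ be admissible. Then $w$ is even because $K_{(-\theta,-a)}=K_{(\theta,a)}$. For $\theta>0$, put
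\[
A_\theta=\sinh^2\theta\;K_{(\theta,\,\coth\theta)},\qquad B_\theta=\frac{K_{(\theta,\theta)}}{\theta\tanh\theta}.
\]
From $\psi''=1-(\psi')^2$ we get
\[
A_\theta''=1-2A_\theta'-\frac{(A_\theta')^2}{\sinh^2\theta},\qquad A_\theta(0)=A_\theta'(0)=0.
\]
By comparison of solutions of this first-order equation for $A_\theta'$, the value $|A_\theta'(t)|$ is non-decreasing in $\theta$ for every $t$. Hence so is $A_\theta(t)$. By (\ref{E:C}), $w(\theta)\cosh^2\theta=g/g^F$ is non-decreasing for $\theta>0$.

Next,
\[
B_\theta(t)=\int_1^{|1+t|}\frac{\tanh(\theta y)}{\tanh\theta}\,dy-t .
\]
The logarithmic derivative of the integrand with respect to $\theta$ is $(\rho(\theta y)-\rho(\theta))/\theta$, where $\rho(x)=2x/\sinh2x$ is decreasing. So the integrand decreases in $\theta$ when $y>1$ and increases when $0<y<1$. Hence $B_\theta(t)$ is non-increasing in $\theta$. By (\ref{E:C}), so is $w(\theta)\,\theta/\tanh\theta=g/g^S$.

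Both statements extend to $\theta=0$ by Lemma \ref{L:sandwich}, since $g^F=g^S$ there.
\end{proof}

Binary data spaces are also known to be exceptional in the characterisation of divergences by data processing \cite{Jiao}. Here, however, the exception depends on the order of the family rather than on the size of its data space.

\begin{theorem}
\label{T:one}
Every bounded exponential family of order $1$ has a smooth admissible metric that is not a multiple of $g^F$.
\end{theorem}

\begin{proof}
When $d=1$, $g^S$ is an admissible metric, but it might not be smooth. We therefore soften the maximum in (\ref{E:k}). Let $\eta(x)=D\exp(-1/(x-1))$ for $x>1$ and $\eta(x)=0$ for $x\le1$, where $D>0$. For non-zero $u$, define
\[
J(u,\lambda)=\int_\R\eta\bigl(k_u(t)/\lambda\bigr)\frac{dt}{|t|},\qquad G(u)=\inf\{\lambda>0\mid J(u,\lambda)\le1\}.
\]
The integral diverges if $\lambda<g^F(u)$ and vanishes if $\lambda\ge g^S(u)$, so $g^F\le G\le g^S$. Since $k_{bu}(t)=b^2k_u(bt)$, we have $G(bu)=b^2G(u)$. Since $\eta$ is non-decreasing, $G$ satisfies (\ref{E:C}).

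As in Remark \ref{R:finsler}, there are non-zero $u_0,u_1$ with $g^S(u_0)=g^F(u_0)$ and $g^S(u_1)>g^F(u_1)$. Taking $D$ large ensures that $x_1=G(u_1)/g^F(u_1)>1$.

On the open set $\{\lambda>g^F(u)\}$, the integrand vanishes for $|t|$ small and for $|t|$ large, locally uniformly in $(u,\lambda)$. So $J$ is smooth on this set, with $\partial J/\partial\lambda<0$ wherever $J>0$. If $G(u)>g^F(u)$, then $J(u,G(u))=1$, and $G$ is smooth near $u$ by the implicit function theorem. If $G(u)=g^F(u)$, then $J(u,\lambda)<1$ for every $\lambda>g^F(u)$. This inequality persists near $u$, so $G/g^F$ is continuous at $u$.

Choose a smooth, non-decreasing function $\Psi$ on $[1,\infty)$ such that $\Psi=1$ near $1$, $\Psi(x_1)>1$, and $\Psi(x)/x$ is non-increasing. Then $g=g^F\,\Psi(G/g^F)$ is a smooth metric. As a function of $(g^F,G)$, it is homogeneous of degree one and non-decreasing in each argument, so it satisfies (\ref{E:C}). Finally, $g/g^F$ takes different values at $u_0$ and $u_1$.
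\end{proof}

\section{Bounded sample sizes do not suffice}
\label{S:samples}

\begin{theorem}
\label{T:samples}
Let $\cX$ be a set of $17$ points in $\R^2$ whose coordinates are algebraically independent over $\mathbb Q$. Let $\nu$ be counting measure and $T(x)=x$. For every $N$ there is a smooth metric, not a multiple of $g^F$, which satisfies (\ref{E:adm}) for all $n,m\le N$.
\end{theorem}

\begin{proof}
Suppose $u^n\succeq v^m$, where $u=(\theta,a)$, $v=(\phi,b)$ and $n,m\le N$. The case $b=0$ is trivial, so we scale both vectors to make $|b|=1$. Put $\Delta=n\,g^F(u)-m\,g^F(v)$. By (\ref{E:mart}), $\Delta=\E(S_{u,n}-S_{v,m})^2\ge0$, and Taylor's theorem gives
\begin{equation}
\label{E:cf}
\bigl|\E e^{itS_{u,n}}-\E e^{itS_{v,m}}\bigr|\le t^2\Delta/2 .
\end{equation}

\medskip
{\em Claim: There is a $\delta>0$, depending only on $N$ and $\cX$, such that $\Delta\ge\delta\min(1,|\theta-\phi|)$ whenever $|\phi|\le\delta$.}

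This implies the theorem. Indeed, let $f:\R^2\to[0,1]$ be smooth, non-zero, $1$-Lipschitz and supported in $\{|\theta|<\delta\}$, and put $g=(1+\eps f)g^F$. Then
\[
n\,g(u)-m\,g(v)\ge\Delta+\eps\,\bigl(f(\theta)-f(\phi)\bigr)\,m\,g^F(v).
\]
This is non-negative if $f(\phi)=0$. Since $m\,g^F(v)$ is bounded, the claim makes it non-negative in all other cases once $\eps>0$ is small.

Suppose the claim is false. Then there are fixed $n,m$ and sequences $u_j=(\theta_j,a_j)$ and $v_j=(\phi_j,b_j)\to(0,b)$ as above, with
\begin{equation}
\label{E:contra}
\Delta_j<\min(1,|\theta_j-\phi_j|)/j .
\end{equation}
The scores $\xi_{u_j}$ are centred and have bounded variance. So along a subsequence their laws converge to a law $Q$ supported on at most $17$ points. By (\ref{E:cf}), $Q^{*n}=Q_0^{*m}$, where $Q_0$ is the law of $\xi_{(0,b)}$.

No three points of $\cX$ are collinear, and no two lines joining them are parallel. So a non-zero linear function identifies at most one pair of points. Thus $Q_0$ has at least $16$ atoms, and all but at most one have mass $1/17$. Changing the signs of $u_j$ and $v_j$ if necessary, we may assume that its two leftmost atoms have mass $1/17$.

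\emph{First, $m=n$ and $Q=Q_0$.} Translate $Q$ and $Q_0$ so that their leftmost atoms are at $0$, and rescale them so that these atoms have mass $1$. Writing $z^y$ for a unit atom at $y$, we obtain finite sums $F$ and $F_0$ with $F^n=F_0^m$. Their exponents generate a free abelian group $\Gamma\subset\R$ of finite rank. In increasing order of exponents, $F_0=1+z^y+\cdots$ for some $y>0$, and all its coefficients are integers.

The coefficients of $F$ are rational, by induction on the exponent. The Laurent polynomial ring $\mathbb Z[\Gamma]$ is integrally closed, so they are in fact integers. The coefficient of $z^y$ in $F$ is $m/n$, so $n$ divides $m$. Taking $n$th roots of moment generating functions gives $Q=Q_0^{*(m/n)}$. This law has at least $31$ atoms unless $m=n$.

\emph{Second, $u_j\to(0,b)$ along a subsequence.} Since $Q$ has at least $16$ atoms, we can pass to a subsequence along which $16$ points of $\cX$ have bounded scores and probabilities bounded away from $0$. Any three of these points show that $\theta_j$ and $a_j$ are bounded, so we may assume $u_j\to(\theta,a)$. The law of $\xi_{(\theta,a)}$ is $Q_0$. Hence at least $14$ points have $P_\theta$-probability $1/17$, which forces $\theta=0$.

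It follows that $a\cdot x=b\cdot\sigma(x)+c$ for some permutation $\sigma$ of $\cX$ and some constant $c$. If $\sigma$ moved $15$ or more points, its cycles would contain five disjoint pairs $(x,\sigma(x))$. The five corresponding linear equations in $(a,b,c)$ have non-zero determinant, by algebraic independence, and this contradicts $b\ne0$. So $\sigma$ fixes at least three points, and therefore $a=b$.

\emph{Third, the map $u\mapsto(\E e^{itS_{u,n}})_{t\in\R}$ has injective differential at $(0,b)$.} Suppose its derivative in a direction $(\dot\theta,\dot a)$ vanishes. By analytic continuation in $t$, the derivative of $K_u(t)$ in this direction vanishes for all real $t$. By (\ref{E:K}), there are then constants $\alpha,\beta$ with
\[
\sum_{x\in\cX}e^{t\,b\cdot x}\bigl[(\dot\theta\cdot x-\alpha)+t\,(\dot a\cdot x-\beta)\bigr]=0\quad\text{for all }t.
\]
At least $15$ points $x$ share their value of $b\cdot x$ with no other point, and these must satisfy $\dot\theta\cdot x=\alpha$ and $\dot a\cdot x=\beta$. So $\dot\theta=\dot a=0$.

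Finitely many values of $t$ therefore give an immersion near $(0,b)$. Since $u_j$ and $v_j$ both tend to $(0,b)$ and $m=n$, (\ref{E:cf}) gives $|\theta_j-\phi_j|=O(\Delta_j)$. This contradicts (\ref{E:contra}).
\end{proof}

\section{Discussion}
\label{S:discussion}

Dowty's continuity condition makes a metric insensitive to the tails of the score, so that only the central limit matters. Exact data processing does see the tails, and this leaves room for other metrics. On the normal family, a score with $d\sigma>0$ is bounded below and has an exponential upper tail. A Markov kernel can extend neither the range on the left nor the tail scale on the right, and the product of these two quantities is a multiple of the metric with $\kappa=4$. On a sphere, the sub-Gaussian norm of the score happens to come from an inner product.

A finite family of order at least $2$ removes this freedom through its behaviour near the boundary of its polytope. Near an edge, a nearly Poisson direction is the difference of two directions on which $g/g^F$ is almost minimal. This shows that Poisson directions minimise the ratio too. Near a vertex, an unskewed compound Poisson direction maximises it. The minimising and maximising directions of a ratio of quadratic forms are orthogonal unless the ratio is constant, and these two directions can be chosen not to be orthogonal.

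Theorems \ref{T:main} and \ref{T:one} together show that a finite exponential family has a unique admissible metric, up to scale, if and only if its order is at least $2$. This is true whether or not metrics are required to be smooth. We have not classified the families on infinite data spaces for which uniqueness holds. Theorems \ref{T:normal} and \ref{T:vmf} show that such a classification must allow for counterexamples of every order $d\ge2$, with both bounded and unbounded canonical statistics.

\appendix

\section{Proof of the converse in Lemma \ref{L:criterion}}
\label{S:appendix}

We use the following form of Strassen's theorem (\cite{Strassen}; see also \cite[\S3.A]{SS}). If $U$ and $U'$ are integrable real random variables with equal means, and $\E(U'-z)_+\le\E(U-z)_+$ for all real $z$, then they have a coupling with $\E[U\mid U']=U'$.

Let $g$ be admissible and suppose $rK_v\le K_u$, where we may assume that $u$ and $v$ are non-zero. Fix $\eps\in(0,1/2)$, and put
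\[
\lambda=\frac{1-2\eps}{1+2\eps},\qquad m=\lfloor rn\rfloor,\qquad S=S_{u,n},\qquad S'=S_{v,m}.
\]
The cumulant generating function of $S$ is $\Lambda=nK_u$, and that of $S'$ is at most $\Lambda$. We will show that, for all large $n$,
\begin{equation}
\label{E:stop}
\E(\lambda S'-z)_+\le\E(S-z)_+\quad\text{for all }z\ge0 .
\end{equation}

This is enough. The same statement for $-u$ and $-v$ gives (\ref{E:stop}) for $z\le0$, since both means are zero. So there is a coupling with $\E[S\mid S']=\lambda S'$. Define a kernel by computing $S$ from the input, drawing $S'$ from this coupling, and then drawing the output from its conditional law given $S'$. By (\ref{E:mart}), this kernel shows that $u^n\succeq(\lambda v)^m$. Hence $n\,g(u)\ge m\lambda^2g(v)$. Letting $n\to\infty$ and then $\eps\to0$ gives $g(u)\ge r\,g(v)$.

To prove (\ref{E:stop}), put $y=z/(1-2\eps)$. Let $A$ be a large constant, depending only on $\eps$ and the constant $B$ in (\ref{E:Q}). There are three cases.

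\medskip
{\em Case 1: $y\le A\sqrt n$.} The variables $S/\sqrt n$ and $\lambda S'/\sqrt n$ have bounded second moments. They converge in law to centred normal variables with variances $g^F(u)$ and $\lambda^2r\,g^F(v)<g^F(u)$. So the two sides of (\ref{E:stop}), divided by $\sqrt n$, converge to the corresponding normal expectations, uniformly for $z/\sqrt n\in[0,A]$. These expectations increase strictly with the variance, so their difference has a positive minimum on $[0,A]$. This gives (\ref{E:stop}) for large $n$.

\medskip
{\em Case 2: $y\ge\operatorname{ess\,sup}S$.} Comparing the cumulant generating functions as $t\to\infty$ gives $\operatorname{ess\,sup}S'\le\operatorname{ess\,sup}S$. So $\lambda S'\le\lambda y\le z$, and the left side of (\ref{E:stop}) is zero.

\medskip
{\em Case 3: $A\sqrt n<y<\operatorname{ess\,sup}S$.} The domain of $\Lambda$ is an open interval, so there is a $t>0$ with $\Lambda'(t)=y$. Under the law tilted by $e^{tS-\Lambda(t)}$, the variable $S$ has mean $y$. By (\ref{E:Q}), its variance is
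\[
\Lambda''(t)\le B\,(n+y^2/n)\le B\,(A^{-2}+n^{-1})\,y^2\le\eps^2y^2/2
\]
when $A$ and $n$ are large. By Chebyshev's inequality, the event $|S-y|\le\eps y$ has tilted probability at least $1/2$. On this event $S-z\ge\eps y$, so
\[
\E(S-z)_+\ge\tfrac12\,\eps y\,e^{\Lambda(t)-(1+\eps)ty}.
\]
On the other hand, $x_+\le e^{tx}/t$ and $z/\lambda=(1+2\eps)y$, so
\[
\E(\lambda S'-z)_+\le t^{-1}e^{\Lambda(t)-(1+2\eps)ty}.
\]
The first bound is $\frac12\eps ty\,e^{\eps ty}$ times the second, so it suffices to have $\eps ty\ge1$. Integrating (\ref{E:Q}) gives $Bt\ge\arctan(y/n)\ge\frac12\min(y/n,1)$. Therefore
\[
ty\ge\frac{\min(A^2,A\sqrt n)}{2B},
\]
which exceeds $1/\eps$ when $A$ and $n$ are large. This completes the proof. \qed

\end{document}
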